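**Abstract**

Claude

*Autonomous unpublished manuscript*

Eisenstat proved that, for a real linear system whose matrix has positive definite symmetric part $M$, every iterate of the Generalized Conjugate Gradient Method minimizes the $M$-norm of the error over a certain affine subspace. We derive this directly from the algorithm, without error polynomials and with one argument for even and odd steps. The reason is that a step of the underlying stationary iteration carries each of these subspaces into the next. His error bounds are recovered as well.

# A Short Proof of the Best Approximation Property of the Generalized Conjugate Gradient Method

## 1. Introduction

Consider a real system $Ax=b$ for which $M=(A+A^t)/2$ is positive definite. Starting from any real $x^{(0)}$ and from $x^{(-1)}=0$, the Generalized Conjugate Gradient Method (Concus and Golub [1], Widlund [7]) computes, for $m=0,1,\dots$,

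$$
\begin{aligned}
v^{(m)}&=M^{-1}(b-Ax^{(m)}),\qquad \rho_m=(v^{(m)})^tMv^{(m)},\\
\omega_{m+1}&=\begin{cases}1,&m=0,\\ [1+\rho_m/(\rho_{m-1}\omega_m)]^{-1},&m\ge1,\end{cases}\\
x^{(m+1)}&=(1-\omega_{m+1})\,x^{(m-1)}+\omega_{m+1}\,(x^{(m)}+v^{(m)}).
\end{aligned}
$$

It stops as soon as $v^{(m)}=0$, that is, $x^{(m)}=x$, so each $\omega_{m+1}$ it uses is well defined and positive. All statements below concern the iterates actually generated, in exact arithmetic.

Put $K=I-M^{-1}A$, and let

$$G(y)=y+M^{-1}(b-Ay)$$

be one step of the stationary iteration for this splitting. Then $G(x)=x$ and $G(y+z)=G(y)+Kz$, and the update reads

$$x^{(m+1)}=(1-\omega_{m+1})\,x^{(m-1)}+\omega_{m+1}\,G(x^{(m)}). \tag{1.1}$$

The error $e^{(m)}=x^{(m)}-x$ satisfies $v^{(m)}=(K-I)e^{(m)}$. Subtracting $x$ from (1.1) and multiplying by $K-I$ therefore gives

$$v^{(m+1)}=(1-\omega_{m+1})\,v^{(m-1)}+\omega_{m+1}\,Kv^{(m)}, \tag{1.2}$$

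where the first term is absent when $m=0$. In particular $v^{(m)}\in S_{m+1}$, where

$$S_m=\operatorname{Span}\{v^{(0)},Kv^{(0)},\dots,K^{m-1}v^{(0)}\},\qquad S_0=\{0\}.$$

Eisenstat [3, Theorems 2.1 and 2.2] proved that $x^{(m)}$ is the point nearest to $x$, in the norm defined by $M$, of the affine subspace

$$
X_m=\begin{cases}x^{(0)}+(I+K)S_m,& m\text{ even},\\ x^{(0)}+v^{(0)}+(I+K)S_m,& m\text{ odd}.\end{cases}
$$

His proof quotes two facts from [7]: the Galerkin condition, and a representation $e^{(m)}=p_m(K)e^{(0)}$ by a polynomial with the parity of $m$. Its main step is to show that $x^{(m)}\in X_m$, which is done by factoring $p_m(\mu)-1$ for even $m$ and $p_m(\mu)-\mu$ for odd $m$.

Hageman, Luk, and Young [5] had obtained the even iterates by conjugate gradient acceleration of a "double" method. For shifted skew-symmetric $A$, Du et al. [2, Theorem 7] identify the even iterates with those of Craig's method, using an additional orthogonality lemma. Szyld and Widlund [6] give a variational analysis of both subsequences. (Our descriptions of [5], [6], and [7] follow [3] and [4]; we have not compared our proof with those three texts.)

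In this note, we replace the polynomial representation and both factorizations by the inclusion $G(X_m)\subseteq X_{m+1}$. No second iterative method is needed. The only other ingredient is the Galerkin condition, whose short classical proof is included, so the proof of the theorem quotes no earlier result about the method.

**Notation:** We write $(y,z)_M=y^tMz$ and $\|z\|_M^2=(z,z)_M$, and orthogonality ($\perp$) always refers to this inner product. Because $MK=(A^t-A)/2$ is real and skew-symmetric,

$$(Ky,z)_M=-(y,Kz)_M\qquad\text{and}\qquad (Kz,z)_M=0 .$$

Hence $((I\pm K)z,z)_M=\|z\|_M^2$, and $I\pm K$ are nonsingular.

## 2. The Best Approximation Property

This section proves that $x^{(m)}$ is optimal in $X_m$, and then that it is not optimal in $x^{(0)}+S_m$ when $m\ge1$ and $x^{(m)}\ne x$. We begin with the Galerkin condition of [1] and [7], proved by the usual Lanczos induction.

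**Lemma 2.1:** $\dim S_m=m$ and $v^{(m)}\perp S_m$.

**Proof:**

The vectors $v^{(0)},\dots,v^{(m-1)}$ are nonzero and lie in $S_m$, which has dimension at most $m$. It is therefore enough to show that the $v^{(j)}$ are mutually orthogonal.

Suppose that $v^{(0)},\dots,v^{(m)}$ are. For $j<m$, skew-symmetry and (1.2) at index $j$ give

$$(Kv^{(m)},v^{(j)})_M=-(v^{(m)},Kv^{(j)})_M=-(v^{(m)},v^{(j+1)})_M/\omega_{j+1},$$

while $(Kv^{(m)},v^{(m)})_M=0$. Thus both terms on the right of (1.2) are orthogonal to $v^{(j)}$ for every $j\le m$ other than $j=m-1$. For that index (when $m\ge1$),

$$(v^{(m+1)},v^{(m-1)})_M=(1-\omega_{m+1})\rho_{m-1}-\omega_{m+1}\rho_m/\omega_m=0$$

by the definition of $\omega_{m+1}$. □

Since $I+K$ is nonsingular, $X_m$ also has dimension $m$. The next statement comprises Theorems 2.1 and 2.2 of [3].

**Theorem 2.2:** Let $A$ be real with positive definite symmetric part $M$. Then every iterate satisfies

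$$x^{(m)}\in X_m\qquad\text{and}\qquad x^{(m)}-x\perp(I+K)S_m .$$

Consequently $x^{(m)}$ is the unique minimizer of $\|y-x\|_M$ over $y\in X_m$.

**Proof:**

We have

$$G(x^{(0)})=x^{(0)}+v^{(0)},\qquad G(x^{(0)}+v^{(0)})=x^{(0)}+(I+K)v^{(0)},$$

so $G$ sends the base point of $X_m$ into $X_{m+1}$. Its linear part $K$ sends $(I+K)S_m$ into $(I+K)S_{m+1}$. Together with the nesting of the $S_m$, this gives

$$G(X_m)\subseteq X_{m+1}\qquad\text{and}\qquad X_m\subseteq X_{m+2}. \tag{2.1}$$

Clearly $x^{(0)}\in X_0$ and $x^{(1)}=x^{(0)}+v^{(0)}\in X_1$. If $x^{(m-1)}\in X_{m-1}$ and $x^{(m)}\in X_m$, then by (1.1) and (2.1), $x^{(m+1)}$ is an affine combination of two points of $X_{m+1}$, and so lies in $X_{m+1}$. The first assertion follows by induction.

For $u\in S_m$, Lemma 2.1 gives, as in [3],

$$((I+K)u,\,e^{(m)})_M=(u,\,(I-K)e^{(m)})_M=-(u,v^{(m)})_M=0 .$$

Hence $\|y-x\|_M^2=\|y-x^{(m)}\|_M^2+\|x^{(m)}-x\|_M^2$ for all $y\in X_m$. □

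The negative statement in [3] needs no distinction between even and odd steps either. Let $m\ge1$, and suppose that $x^{(m)}$ is also the point of $x^{(0)}+S_m$ nearest to $x$. Then $e^{(m)}$ is orthogonal to both $S_m$ and $(I+K)S_m$. Their sum is $S_{m+1}$, which contains $v^{(m)}$. Thus

$$0=(v^{(m)},e^{(m)})_M=((K-I)e^{(m)},e^{(m)})_M=-\|e^{(m)}\|_M^2 ,$$

and $x^{(m)}=x$.

## 3. Error Bounds

This section recovers the bounds of [3, Section 3] under the same hypotheses on $A$. Polynomials now enter because the first statement is about them, but it is still unnecessary to factor them.

**Theorem 3.1:** If $q$ is a real polynomial with $\deg q\le m$, $q(1)=1$, and $q(-1)=(-1)^m$, then

$$\|e^{(m)}\|_M\le\|q(K)e^{(0)}\|_M .$$

**Proof:**

Write $q(\mu)=\sum_{j=0}^m c_j\mu^j$. The conditions at $\pm1$ say that the $c_j$ with $m-j$ even sum to $1$ and the others sum to $0$. By (2.1), the point $G^j(x^{(0)})=x+K^je^{(0)}$ lies in $X_m$ when $m-j$ is even and in $X_{m-1}$ when $m-j$ is odd. So in

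$$x+q(K)e^{(0)}=\sum_{j=0}^m c_j\,G^j(x^{(0)}),$$

the terms of the first kind add up to a point of $X_m$. The remaining terms, if any, add up to a vector in $(I+K)S_{m-1}\subseteq(I+K)S_m$. The whole sum therefore lies in $X_m$, and Theorem 2.2 applies. □

Put $\Lambda=\|K\|_M$. If $\Lambda=0$, then $x^{(1)}=x$ and the iteration has terminated.

**Corollary 3.2:** If $\Lambda>0$ and $R=\Lambda^{-1}+\sqrt{\Lambda^{-2}+1}$, then

$$\|e^{(m)}\|_M\le\frac{2}{R^m+(-R)^{-m}}\,\|e^{(0)}\|_M .$$

**Proof:**

The Chebyshev polynomial $T_m$ satisfies $T_m\big((w+w^{-1})/2\big)=(w^m+w^{-m})/2$. Taking $w=iR$ gives

$$T_m(i/\Lambda)=\tfrac12\, i^m\,[R^m+(-R)^{-m}],$$

and the bracket is positive because $R>1$. Since $T_m$ has the parity of $m$, the polynomial $q(\mu)=T_m(i\mu/\Lambda)/T_m(i/\Lambda)$ is real and admissible in Theorem 3.1.

Being skew-symmetric in the $M$-inner product, $K$ has an $M$-orthonormal basis of complex eigenvectors, with eigenvalues in $i[-\Lambda,\Lambda]$. As $|T_m|\le1$ on $[-1,1]$, it follows that $\|q(K)\|_M\le1/|T_m(i/\Lambda)|$. □

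This Chebyshev argument is the one in [3], where the bound for even $m$ is credited to Hageman, Luk, and Young [5].

Each inclusion in (2.1) also yields a comparison between errors. The second gives $\|e^{(m+2)}\|_M\le\|e^{(m)}\|_M$, which is due to Widlund [7]. The first gives Eisenstat's remaining bound.

**Corollary 3.3:** $\|e^{(m)}\|_M\le\Lambda\,\|e^{(m-1)}\|_M$ for $m\ge1$. Hence, if $\Lambda>0$,

$$\Lambda^{-1}\|e^{(m+1)}\|_M\le\|e^{(m)}\|_M\le\Lambda\,\|e^{(m-1)}\|_M .$$

**Proof:**

Since $G(x^{(m-1)})\in X_m$, Theorem 2.2 gives

$$\|e^{(m)}\|_M\le\|G(x^{(m-1)})-x\|_M=\|Ke^{(m-1)}\|_M\le\Lambda\,\|e^{(m-1)}\|_M .$$

□
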